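# Minimax Regression Estimation With Heteroscedastic Measurement Errors Having an Unknown Symmetric Component

Claude

*Autonomous unpublished manuscript*

Delaigle and Meister (2007) found the optimal pointwise rate for estimating a regression curve when each measurement of the covariate has its own known error distribution. We extend their theorem to errors with two components. The first has a known distribution satisfying their conditions. The second is symmetric, and its distribution may differ for every individual and is unknown, apart from a lower bound on its Fourier transform. A fixed number $r\ge2$ of replicates is observed, in which only the second component is redrawn. We determine the minimax rate for every sample size, in mean square and at every confidence level of at least 7/8, without assuming that the design density is smooth. The Fourier bound of the known component enters the rate through its square and that of the unknown component through its fourth power, whatever the fixed value of $r$. Thus the loss incurred by averaging replicates under polynomial Fourier bounds is unavoidable, which answers a question of Delaigle and Meister. We also adapt to unknown smoothness at a logarithmic price, and show that this price is necessary when the errors are known.

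KEY WORDS: Adaptation; Deconvolution; Errors-in-variables; Finite exchangeability; Minimax lower bound; Replicated measurement.

## 1. INTRODUCTION

We study estimation of a regression function $m$ at a point $x$ when the covariate is seen only through measurements of unequal quality. In the simplest version of the problem, the data $(W_j,Y_j)$, $j=1,\dots,n$, satisfy

$$Y_j=m(X_j)+\eta_j,\qquad E(\eta_j|X_j)=0,\qquad W_j=X_j+U_j,\tag{1}$$

where the $(X_j,Y_j)$ are iid, $X_j$ has density $f_X$, and the $U_j$ are independent errors with known distributions. Fan and Truong (1993) obtained the optimal rates for identically distributed errors. Delaigle and Meister (2007, thm. 2) treated the heteroscedastic case. Suppose that $f_X$ and $mf_X$ have $\beta$ bounded derivatives near $x$ and that the Fourier transform of the $j$th error is comparable to a decreasing function $\varphi_j$. Under regularity conditions, they showed that the optimal rate in probability is $a_n^{-\beta}$, where

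$$\sum_{j=1}^n\varphi_j(a_n)^2\asymp a_n^{1+2\beta}.\tag{2}$$

See Delaigle and Meister (2008) for density estimation and Thiam (2026) for a model with an additional error-free covariate.

This theorem requires exact knowledge of $n$ error distributions. When all individuals share one unknown distribution, it can be learned from replicates (Li and Vuong 1998; Comte and Kappus 2015), and without loss of rate if the target is smooth enough (Delaigle, Hall, and Meister 2008). Unknown heteroscedastic errors have been studied under normality (McIntyre and Stefanski 2011) and in a two-level model (Meister, Stadtmüller, and Wagner 2010).

For errors whose shape changes with each individual, Delaigle and Meister (2007, sec. 3) built a consistent estimator from half-sums and half-differences of replicates. They noted that averaging may slow convergence when the errors are ordinary smooth, and asked whether one can do better. To our knowledge, the optimal rate in this setting has not been found.

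We treat known and unknown errors together, by replacing $W_j$ in (1) with

$$W_{jk}=X_j+U_j+Z_{jk},\qquad U_j\sim\mu_j,\quad Z_{jk}\sim\nu_j,\qquad k=1,\dots,r.\tag{3}$$

Here $r\ge2$ is fixed, and the pairs $(X_j,Y_j)$ and all the errors are mutually independent. The component $U_j$ is shared by the replicates, so they cannot separate it from $X_j$, and its law $\mu_j$ is taken as known. The laws $\nu_j$ are symmetric about 0 and unknown. Both $\mu_j$ and $\nu_j$ may depend on $n$. Taking $Z_{jk}=0$ gives (1), and taking $U_j=0$ gives the problem with wholly unknown errors.

In Section 2 we assume that the Fourier transform of $\nu_j$ is bounded below by a multiple of a known decreasing function $\psi_j$. We show that (2) is then replaced by

$$\sum_{j=1}^n\varphi_j(a_n)^2\,\psi_j(a_n)^4\asymp a_n^{1+2\beta}.\tag{4}$$

The main new step is the lower bound, which shows that no fixed number of replicates reduces the exponent 4. The result also strengthens the earlier theorem within model (1). It holds for every $n$, needs no smoothness of $f_X$, controls the mean squared error, and gives the optimal dependence on the confidence level.

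In Section 3 we show that the exponent 4 persists for known ordinary smooth errors subject to an arbitrarily small fixed proportion of unknown contamination, provided that their order exceeds 1 when $r\ge3$. Section 4 deals with unknown $\beta$. Proofs are in the Appendix.

## 2. ESTIMATION PROCEDURE

Write $g^{\rm ft}(t)=\int e^{itu}g(du)$. Fix $x\in\mathbb R$, $\beta>0$, and a constant $M\ge14$. Let $\mathcal F_\beta$ be the class of laws of $(X,Y)$ with the following properties.

**Condition A.**

(A1) $f_X(u)\le M$ and $E(Y^2|X=u)f_X(u)\le M$ for all $u$.

(A2) $f_X(u)\ge1/M$ for $|u-x|\le1/M$.

(A3) There is a polynomial $P$ of degree less than $\beta$, with coefficients in $[-M,M]$, such that $|m(x+u)-P(u)|\le M|u|^\beta$ for $|u|\le1/M$.

Let $\varphi_j,\psi_j:[0,\infty)\to(0,1]$ be known nonincreasing functions, which may depend on $n$. For the known component we assume the following for each $j$.

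**Condition B.**

(B1) $|\mu_j^{\rm ft}(t)|\ge\varphi_j(a)/M$ whenever $a\ge M$ and $|t|\le a/M$.

(B2) For $|t|\ge M$, $\mu_j^{\rm ft}$ is differentiable and $|\mu_j^{\rm ft}(t)|+|(\mu_j^{\rm ft})'(t)|\le M\varphi_j(|t|)$.

(B3) $P(|U_j|\le M)\ge1/M$.

The unknown array $(\nu_1,\dots,\nu_n)$ ranges over the class $\mathcal N$ defined by the next condition.

**Condition C.** Each $\nu_j$ is symmetric, and $|\nu_j^{\rm ft}(t)|\ge\psi_j(|t|)/M$ for all $t$.

Our estimator combines two existing ideas. As in Delaigle and Meister (2007), we use $\overline W_j=(W_{j1}+W_{j2})/2$ and $\widetilde W_j=(W_{j1}-W_{j2})/2$, because $\widetilde W_j$ has the same law as $(Z_{j1}+Z_{j2})/2$. As in Delaigle, Fan, and Carroll (2009), we deconvolve the normal equations of a local polynomial fit.

Fix an integer $d\ge0$ with $\beta\le d+1$. Let $K\ge0$ be a nonzero Schwartz function with $K^{\rm ft}$ supported on $[-1,1]$, and put $K_l(v)=v^lK(v)$. For $a\ge M^2$ and $J\subset\{1,\dots,n\}$, set

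$$h=M/a,\qquad w_j=\varphi_j(a)^2\psi_j(a)^2,\qquad S_J(a)=\sum_{j\in J}\varphi_j(a)^2\psi_j(a)^4,\qquad \tau=\{S_J(a)/a\}^{1/2},$$

and define

$$\widehat N(t)=\max\Big\{\sum_{j\in J}w_j\cos(t\widetilde W_j),\ \frac{S_J(a)}{M^2}\Big\},\qquad \widehat K_{l,j}(u)=\frac{w_j}{2\pi}\int e^{itu}\frac{K_l^{\rm ft}(-ht)}{\mu_j^{\rm ft}(t)\widehat N(t)}\,dt .$$

For $0\le k,l\le d$, let

$$\widehat B_{kl}=\sum_{j\in J}\widehat K_{k+l,j}(\overline W_j-x),\qquad \widehat b_k=\sum_{j\in J}Y_j1_{\{|Y_j|\le\tau\}}\widehat K_{k,j}(\overline W_j-x).\tag{5}$$

The estimator $\widehat m_{J,a}$ is the coordinate of index 0 of $\widehat B^{-1}\widehat b$, projected onto $[-M,M]$. We set it to 0 if $J$ is empty or $\widehat B$ is singular.

To reach high confidence under (A1) alone, we use the median device of Nemirovsky and Yudin (1983). Divide the individuals into $L$ blocks by assigning each in turn to a block whose current value of $S_J(a)$ is smallest. Let $\widehat m_{a,L}$ be a median of the $L$ block estimators. In particular, $\widehat m_{a,1}$ uses the whole sample as one block.

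### 2.1 Theoretical Properties

For $\ell\ge1$, put

$$S_n(a)=\sum_{j=1}^n\varphi_j(a)^2\psi_j(a)^4,\qquad a_n(\ell)=\sup\big(\{1\}\cup\{a\ge1:S_n(a)\ge\ell a^{1+2\beta}\}\big).\tag{6}$$

Write $a_n=a_n(1)$ and $a_{n,\delta}=a_n\{\log(1/\delta)\}$.

**Theorem 1.** Assume model (3) and Condition B. There are constants $C_1,c_1>0$, depending only on $M,\beta,d,K$, and $r$, such that the following hold for all $n\ge1$ and $0<\delta\le1/8$.

(a) With $a=\max(M^2,a_n/2)$,
$$\sup_{\mathcal F_\beta,\,\mathcal N}E|\widehat m_{a,1}-m(x)|^2\le C_1a_n^{-2\beta}.$$

(b) With $a=\max(M^2,a_{n,\delta}/2)$ and $L=\lceil8\log(1/\delta)\rceil$,
$$\sup_{\mathcal F_\beta,\,\mathcal N}P\big(|\widehat m_{a,L}-m(x)|>C_1a_{n,\delta}^{-\beta}\big)\le\delta .$$

(c) Every estimator $\tilde m$ based on the responses and all $r$ replicates satisfies
$$\sup_{\mathcal F_\beta,\,\mathcal N}P\big(|\tilde m-m(x)|\ge c_1a_{n,\delta}^{-\beta}\big)\ge\delta .$$
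If all $\psi_j\equiv1$, this remains true when the $Z_{jk}$ are known to be 0.

Because $a_{n,1/8}\le a_n$, parts (a) and (c) show that the minimax mean squared error is of exact order $a_n^{-2\beta}$.

The minimax rate of Delaigle and Meister (2007, thm. 2) is the special case $Z_{jk}=0$, $\psi_j\equiv1$. In their notation, their Condition C implies our Condition B for large $M$, with $\varphi_j(t)=c_1\overline\varphi_{j,n}\{\max(t,c_2T+1)\}$. A sequence satisfying their (8) is then of the same order as our $a_n$. In their class, $f_X$ is bounded below near $x$ and $m=(mf_X)/f_X$ has $\beta$ bounded derivatives there, so their class lies in $\mathcal F_\beta$ for large $M$. Conversely, the laws used to prove (c) belong to their class for suitable constants.

Their bound on the error at confidence $1-\delta$ is of order $a_n^{-\beta}\delta^{-1/2}$. Since $a_n(\ell)\ge a_n\ell^{-1/(1+2\beta)}$, the bound in (b) is at most of order $a_n^{-\beta}\{\log(1/\delta)\}^{\beta/(1+2\beta)}$.

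## 3. THE PRICE OF UNKNOWN ERROR DISTRIBUTIONS

Whether the fourth power in (4) changes the rate depends on the type of error. We consider two cases.

**Case I: No Loss of Rate.** Let $\mathcal P_\kappa$ be the set of symmetric probability measures $\pi$ with $\pi(\{0\})\ge1-\kappa$. Suppose that $\nu_j\in\mathcal P_\kappa$ with $\kappa<1/2$, so that the $Z_{jk}$ are occasional gross errors of arbitrary size. Then $\nu_j^{\rm ft}\ge1-2\kappa$, and Condition C holds with $\psi_j\equiv1$ for large $M$. The rate given by (2) is therefore retained.

Next take $U_j=0$ and $\psi_j(t)=\exp\{-(\sigma_jt)^\alpha\}$, with arbitrary scales $\sigma_j$. Then $\psi_j(a)^4=\psi_j(2^{1/\alpha}a)^2$. Hence $a_n$ changes by at most a constant factor if the fourth powers in (6) are replaced by squares. For such supersmooth errors, knowledge of the lower bounds suffices for the rate in (2).

**Case II: Ordinary Smooth Errors.** Take $U_j=0$ and $\psi_j(t)=(1+t)^{-\alpha}$ with $\alpha>0$. By Theorem 1, for every fixed $r\ge2$ the minimax mean squared error is of order

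$$n^{-2\beta/(2\beta+4\alpha+1)},$$

whereas known errors allow $n^{-2\beta/(2\beta+2\alpha+1)}$ from a single measurement. Averaging two replicates thus gives the best possible rate.

One might suspect that this loss occurs only because $\mathcal N$ is large. The next theorem shows that it already occurs very close to a known array. Let $\nu^0$ be a symmetric law with a twice continuously differentiable Fourier transform such that, for some $C_2>0$,

$$|(\nu^0)^{\rm ft}(t)|\ge C_2^{-1}(1+|t|)^{-\alpha},\qquad \Big|\frac{d^l}{dt^l}(\nu^0)^{\rm ft}(t)\Big|\le C_2(1+|t|)^{-\alpha-l},\quad l=0,1,2.\tag{7}$$

The transforms $(1+t^2)^{-\alpha/2}$ are examples. Let $\nu_j^0$ be $\nu^0$ rescaled by a known factor $\sigma_j\in(0,1]$. Let $\mathcal N_\kappa$ consist of the arrays $\nu_j=\nu_j^0*\pi_j$ with $\pi_j\in\mathcal P_\kappa$.

**Theorem 2.** Assume Condition B and (7), with $\alpha>0$ if $r=2$ and $\alpha>1$ if $r\ge3$. Fix $\kappa\in(0,1/2)$, suppose that $M\ge C_2/(1-2\kappa)$, and put $\psi_j(t)=(1+\sigma_jt)^{-\alpha}$. Then the three bounds of Theorem 1 hold with $\mathcal N_\kappa$ in place of $\mathcal N$, with $c_1$ depending also on $\kappa$ and $\nu^0$.

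For example, take $U_j=0$, $\beta=2$, and standard Laplace errors. With $\kappa=0$, a mean squared error of order $n^{-4/9}$ is attainable. For any fixed $\kappa\in(0,1/2)$ and any fixed $r\ge2$, the minimax order is $n^{-4/13}$.

The lower bounds rest on the following mechanism. We draw the error laws at random, in such a way that a change in their distribution almost cancels a change in the height of a narrow bump of $m$. The cancellation fails only at frequencies that are large in two different replicates, and each of these two contributes a factor $\psi_j^2$ to the information.

## 4. DATA-DRIVEN BANDWIDTH

The bandwidths in Theorem 1 depend on $\beta$. We remove this dependence with a variant of the methods of Lepski (1990) and Goldenshluger and Nemirovski (1997). See Butucea and Comte (2009) for pointwise adaptation in homoscedastic deconvolution.

Let $\mathcal A$ be the set of numbers $2^iM^2$, $i\ge0$, not exceeding $\max(n,M^2)$. For $a\in\mathcal A$, put $L(a)=\lceil16(d+1)\log a\rceil$. Let $I_a$ be the closed interval with center $\widehat m_{a,L(a)}$ and half-length $2C_0\{aL(a)/S_n(a)\}^{1/2}$, where $C_0=C_0(M,d,K)$ is the constant of Lemma A.1.

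Start from the value 0 and pass through $\mathcal A$ in increasing order, each time moving to the nearest point of $I_a$. Call the final value $\widehat m_{\rm ad}$. This procedure uses $M$, $\mu_j$, $\varphi_j$, and $\psi_j$, but not $\beta$. Define

$$\tilde a_n(\beta)=\sup\{a\ge1:S_n(a)\ge a^{1+2\beta}\log a\}.$$

**Theorem 3.** Assume Condition B.

(a) There is a constant $C_3=C_3(M,d,K)$ such that, for all $n$ and all $0<\beta\le d+1$,
$$\sup_{\mathcal F_\beta,\,\mathcal N}E|\widehat m_{\rm ad}-m(x)|^2\le C_3\,\tilde a_n(\beta)^{-2\beta}.$$

(b) Consider model (1), with $\psi_j\equiv1$. Let $0<\beta<\beta'$ and suppose that $\tilde a_n(\beta)\to\infty$. If a sequence of estimators has maximal mean squared error $O\{\tilde a_n(\beta')^{-2\beta'}\}$ over $\mathcal F_{\beta'}$, then its maximal mean squared error over $\mathcal F_\beta$ is at least a constant multiple of $\tilde a_n(\beta)^{-2\beta}$ for large $n$.

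Part (b) concerns known errors only. We make no claim that the logarithm is necessary when the $\psi_j$ decay.

## APPENDIX: PROOFS

The letter $C$ denotes positive constants that do not depend on $n$, $j$, $a$, or $\delta$. We identify densities with measures and write $\|G\|$ for the total variation norm of a signed measure $G$.

**Lemma A.1.** Assume (B1) and let $0<\beta\le d+1$. Uniformly over $\mathcal F_\beta$ and $\mathcal N$, for $a\ge M^2$, nonempty $J$, and $L\ge1$,

$$E|\widehat m_{J,a}-m(x)|^2\le C\{a^{-2\beta}+a/S_J(a)\},\tag{A.1}$$

$$P\Big(|\widehat m_{a,L}-m(x)|>C_0\big[a^{-\beta}+\{aL/S_n(a)\}^{1/2}\big]\Big)\le e^{-L/8}.\tag{A.2}$$

The constants depend only on $M$, $d$, and $K$.

*Proof.* Write $S=S_J(a)$. The error never exceeds $2M$, so we may assume that $S\ge a$, that is, $\tau\ge1$.

Let $V_j$ stand for either 1 or $Y_j1_{\{|Y_j|\le\tau\}}$, and put $g(u)=E(V_j|X_j=u)f_X(u)$. By (A1), $E(V_j^2|X_j=u)f_X(u)\le M$. Hence $g^2\le Mf_X$ and $\|g\|_2^2\le M$. For $|t|\le1/h$, define

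$$N(t)=\sum_{j\in J}w_j\nu_j^{\rm ft}(t/2)^2,\qquad R(t)=\sum_{j\in J}w_jV_je^{it\overline W_j}/\mu_j^{\rm ft}(t).$$

By symmetry of $\nu_j$, we have $E\sum_Jw_j\cos(t\widetilde W_j)=N(t)$ and $ER=g^{\rm ft}N$. Conditions (B1) and C give

$$N\ge S/M^2,\qquad\sum_Jw_j^2\le S,\qquad\sum_Jw_j^2/|\mu_j^{\rm ft}|^2\le M^2S .$$

By the first inequality, the maximum in the definition of $\widehat N$ does not increase the distance to $N$. The fourth-moment bound for sums of independent bounded variables therefore yields

$$E|\widehat N-N|^4\le CS^2,\qquad E|R-ER|^4\le C\tau^4S^2.\tag{A.3}$$

Each statistic in (5) has the form $\Lambda(R/\widehat N)$, where $\Lambda(F)=(2\pi)^{-1}\int e^{-itx}K_l^{\rm ft}(-ht)F(t)\,dt$. Moreover, $\Lambda(g^{\rm ft})=\int K_l(v)g(x+hv)\,dv$. We apply $\Lambda$ to the three terms of

$$\frac R{\widehat N}-g^{\rm ft}=\frac{R-ER}N+g^{\rm ft}\,\frac{N-\widehat N}{\widehat N}+\frac{(R-ER)(N-\widehat N)}{N\widehat N}.$$

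- The first gives a centered sum of independent variables $V_jG_j(\overline W_j)$, with nonrandom functions $G_j$. Its variance is at most $M\sum_J\|G_j\|_2^2\le Ca/S$, by Parseval's identity.
- By the Cauchy–Schwarz inequality, the second has mean square at most $C\|g\|_2^2S^{-2}\int_{|t|\le1/h}E|\widehat N-N|^2dt\le Ca/S$.
- By Minkowski's inequality and (A.3), the third has root mean square at most $Ca\tau/S=C(a/S)^{1/2}$.

Truncating $Y_j$ changes $mf_X$ by at most $M/\tau=M(a/S)^{1/2}$ at every point. Consequently,

$$E\|\widehat B-B\|^2+E|\widehat b-b|^2\le Ca/S,\tag{A.4}$$

where $B_{kl}=\int K_{k+l}(v)f_X(x+hv)\,dv$ and $b_k=\int K_k(v)(mf_X)(x+hv)\,dv$.

The kernel $K$ is analytic and so is positive almost everywhere. Since $h\le1/M$, (A2) shows that the smallest eigenvalue of $B$ is at least some $c_0=c_0(M,d,K)>0$.

Write $P(hv)=\sum_{k=0}^d\theta_kv^k$, so that $\theta_0=m(x)$ and $|\theta|\le C$. Then

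$$(b-B\theta)_k=\int K_k(v)\{m(x+hv)-P(hv)\}f_X(x+hv)\,dv .$$

The region $|hv|\le1/M$ contributes $O(h^\beta)$, by (A3). The rest contributes $O(h^{d+1})$, because $f_X$ and $|mf_X|$ are at most $M$ and $K$ decays rapidly.

On the event $\|\widehat B-B\|\le c_0/2$, we have

$$|\widehat B^{-1}\widehat b-\theta|\le C\big(|\widehat b-b|+|b-B\theta|+\|\widehat B-B\|\big).$$

By (A.4), the complementary event has probability at most $Ca/S$. This proves (A.1).

If $S_n(a)<2L$, then (A.2) is trivial for $C_0\ge3M$. Otherwise, the block sums differ by at most 1, so each is at least $S_n(a)/L-1\ge S_n(a)/(2L)$. By (A.1), for large $C_0$ each block estimator violates the bound in (A.2) with probability at most $1/4$. The median violates it only if at least half of the independent blocks do. Hoeffding's inequality now gives (A.2). ∎

Finitely exchangeable laws are signed mixtures of product laws (Kerns and Székely 2006; Janson, Konstantopoulos, and Yuan 2016), a fact closely tied to polarization (Janson 2018). The next lemma uses this idea inside $\mathcal P_\kappa$ and then converts the signed mixture into two probability mixtures.

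**Lemma A.2.** Let $\kappa\in(0,1)$. Let $\Gamma$ be a finite signed measure on $\mathbb R^r$ of total mass 0, invariant under permutations and sign changes of the coordinates. Let $H\ge|\Gamma|$ be a finite measure with $\|H\|\ge1$. Then there are $\omega\in(0,1/2]$ and random elements $\pi^{(0)},\pi^{(1)}$ of $\mathcal P_\kappa$ such that the measures $\Phi_i=E\{(\pi^{(i)})^{\otimes r}\}$ satisfy

$$\Phi_1=\Phi_0-\omega\,\Gamma*\Phi_0,\qquad\Phi_0\ge\frac{\omega}{2^rr!}\,H*\Phi_0.\tag{A.5}$$

*Proof.* Put $s=\kappa/r$. For $z\in\mathbb R^r$ and $I\subset\{1,\dots,r\}$, let

$$\rho_k=\frac{\delta_{z_k}+\delta_{-z_k}}2,\qquad\pi_{z,I}=\frac{\delta_0+s\sum_{k\in I}\rho_k}{1+s|I|}\in\mathcal P_\kappa,\qquad v_I=\frac{(1+s|I|)^r}{s^rr!}.$$

Let $\operatorname{Sym}$ denote averaging over the $2^rr!$ signed permutations of the coordinates. When the tensor powers are expanded, inclusion–exclusion retains only the products that contain every $\rho_k$. Hence

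$$\sum_I(-1)^{r-|I|}v_I\,\pi_{z,I}^{\otimes r}=\operatorname{Sym}\delta_z.\tag{A.6}$$

Let $\Theta$ be the space of pairs $(z,I)$. For a signed measure $\Pi$ on $\Theta$, put $\mathcal T\Pi=\int\pi_{z,I}^{\otimes r}\,d\Pi$. The map $\mathcal T$ is positive and preserves total mass. For a signed measure $G$ on $\mathbb R^r$, define measures on $\Theta$ by

$$\mathcal RG(dz,I)=(-1)^{r-|I|}v_IG(dz),\qquad\mathcal R^+G(dz,I)=v_IG(dz).$$

By (A.6), $\mathcal T\mathcal RG=\operatorname{Sym}G$.

The positive operator $\mathcal L\Pi=\mathcal R^+(H*\mathcal T\Pi)$ multiplies total mass by $\|H\|\sum_Iv_I\ge1$. Set $\omega=(2\|H\|\sum_Iv_I)^{-1}$. For any probability measure $\Pi_*$ on $\Theta$,

$$\Pi_0=\frac12\sum_{k\ge0}(\omega\mathcal L)^k\Pi_*$$

is a probability measure, and $\Pi_0\ge\omega\mathcal L\Pi_0$.

Put $\Phi_0=\mathcal T\Pi_0$ and $\Pi_1=\Pi_0-\omega\mathcal R(\Gamma*\Phi_0)$. Since $|\mathcal R(\Gamma*\Phi_0)|\le\mathcal L\Pi_0$, we have $\Pi_1\ge0$. Since $\Gamma*\Phi_0$ is invariant, $\mathcal T\Pi_1=\Phi_0-\omega\Gamma*\Phi_0$. This has mass 1, so $\Pi_1$ is also a probability measure. Finally,

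$$\Phi_0\ge\omega\mathcal T\mathcal R^+(H*\Phi_0)\ge\omega\operatorname{Sym}(H*\Phi_0)\ge\omega(2^rr!)^{-1}H*\Phi_0 .$$

Take $\pi^{(i)}=\pi_{z,I}$ with $(z,I)\sim\Pi_i$. ∎

### Notation for the Lower Bounds

For a finite signed measure $D$ and a finite measure $Q$, let $\chi^2(D|Q)=\int(dD/dQ)^2dQ$, with value $\infty$ unless $D\ll Q$. This is the smallest constant $c$ for which $(\int f\,dD)^2\le c\int f^2dQ$ for all bounded measurable $f$. Thus $\chi(\cdot|Q)$ obeys the triangle inequality, and $\chi^2(D|Q)\le C\chi^2(D|Q')$ if $Q'\le CQ$. The Cauchy–Schwarz inequality also gives

$$\chi^2\Big(\sum_iD_i\,\Big|\sum_iQ_i\Big)\le\sum_i\chi^2(D_i|Q_i),\qquad\chi^2\big(G*D\,\big|\,|G|*Q\big)\le\|G\|\,\chi^2(D|Q).\tag{A.7}$$

By translation, take $x=0$. Let $q_\sigma(u)=\sigma/\{\pi(\sigma^2+u^2)\}$ and $q=q_1$. Let $f_0$ be the convolution of $q$ with the density $(1-\cos u)/(\pi u^2)$. Then $f_0$ is smooth, and

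$$f_0^{\rm ft}(t)=(1-|t|)_+e^{-|t|},\qquad C^{-1}q\le f_0\le Cq .$$

Fourier inversion gives $f_0\le f_0(0)=1/(\pi e)$, and $f_0\ge1/14$ on $[-1/14,1/14]$.

Fix real even Schwartz functions $\lambda$ and $\Delta_1$ as follows. The transform $\lambda^{\rm ft}$ equals 1 on $[-1,1]$ and vanishes outside $[-2,2]$. The transform $\Delta_1^{\rm ft}$ is supported on $1\le|t|\le2$, and $\Delta_1(0)=1$. Given $a\ge M$, put

$$T=8ra,\qquad\Delta(u)=T^{-\beta}\Delta_1(Tu).$$

Let $\mathbb P_c$ be the law under which $X\sim f_0$, $Y\in\{-1,1\}$, and $m=c\Delta/f_0$. Then $|m|\le Cc$ on $\mathbb R$, and $|m^{(i)}|\le CcT^{i-\beta}$ on $[-1,1]$ for $i\le\lceil\beta\rceil$. With $l=\lceil\beta\rceil-1$, the remainder after the Taylor polynomial of degree $l$ is at most

$$Cc\min(T^{l-\beta}|u|^l,\ T^{l+1-\beta}|u|^{l+1})\le Cc|u|^\beta .$$

So for all $c\ge0$ below a threshold independent of $a$, we have $|m|\le1/2$ and $\mathbb P_c\in\mathcal F_\beta$.

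The next calculation follows Fan (1991) and Delaigle and Meister (2007). By (B3), $f_0*\mu_j\ge q/C$. Parseval's identity and (B2) then give

$$\chi^2(\Delta*\mu_j|f_0*\mu_j)\le C\int\big\{|\Delta^{\rm ft}\mu_j^{\rm ft}|^2+|(\Delta^{\rm ft}\mu_j^{\rm ft})'|^2\big\}\le Ca^{-2\beta-1}\varphi_j(a)^2.\tag{A.8}$$

For $\varepsilon\in\{-1,1\}^r$ and a signed measure $G$ on $\mathbb R$, let $G^\varepsilon$ be the image of $G$ under $u\mapsto u\varepsilon$. Its Fourier transform is $G^{\rm ft}(\varepsilon\cdot t)$. Write $\mathbf 1=(1,\dots,1)$, and let $\mathcal E$ be the set of $\varepsilon\ne\mathbf 1$ with $\varepsilon_1=1$. For $\varepsilon\in\mathcal E$, put

$$D_{j,\varepsilon}=(\Delta*\mu_j)^{\mathbf 1}*\lambda^\varepsilon,\qquad Q_{j,\varepsilon}=(f_0*\mu_j)^{\mathbf 1}*q^\varepsilon .$$

These are images of product measures under the injective map $(s,u)\mapsto s\mathbf 1+u\varepsilon$. Since $\int\lambda^2/q<\infty$, (A.8) gives

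$$\chi^2(D_{j,\varepsilon}|Q_{j,\varepsilon})\le Ca^{-2\beta-1}\varphi_j(a)^2.\tag{A.9}$$

For $0<p\le1$, call a symmetric probability measure $\gamma$ *$(a,p)$-admissible*, with constant $C_*$, if $\gamma=\gamma'+\gamma''$ for finite signed measures such that, for some $\sigma\in(0,1]$:

(i) $(\gamma')^{\rm ft}$ vanishes outside $[-2a,2a]$;

(ii) $q_\sigma\le C_*\gamma$ and, if $r\ge3$, $|\gamma'|\le C_*q_\sigma$;

(iii) $|\gamma''|([z,z+\sigma])\le C_*\,p\,\sigma q_\sigma(z)$ for all $z$.

Constants below may depend on $C_*$, but not on $p$ or $\sigma$.

**Lemma A.3.** If $\gamma$ is $(a,p)$-admissible and $\varepsilon\in\mathcal E$, then

$$\chi^2(D_{j,\varepsilon}*\gamma^{\otimes r}\,|\,Q_{j,\varepsilon}*\gamma^{\otimes r})\le Cp^4\chi^2(D_{j,\varepsilon}|Q_{j,\varepsilon}).$$

*Proof.* Drop the subscripts of $D$ and $Q$. The sets $I_\pm=\{k:\varepsilon_k=\pm1\}$ are both nonempty. Expand $\gamma^{\otimes r}=\sum_A\gamma_A$, where $\gamma_A$ has the factor $\gamma''$ in the coordinates in $A$ and $\gamma'$ in the others. By (iii), $\|\gamma''\|\le Cp$, and so $\|\gamma_A\|\le Cp^{|A|}$.

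Wherever $D^{\rm ft}(t)\ne0$,

$$\Big|\sum_{k\in I_\pm}t_k\Big|=\tfrac12|\mathbf 1\cdot t\pm\varepsilon\cdot t|\ge T/2-1>2ra .$$

By (i), it follows that $D*\gamma_A=0$ unless $A$ meets both $I_+$ and $I_-$. Fix such an $A$, and let $s\in\{0,1,2\}$ be the number of these two sets that it meets in exactly one point. Then $s+|A|\ge4$. We claim that

$$Q*|\gamma_A|\le Cp^s\,Q*\gamma^{\otimes r}.\tag{A.10}$$

The measure $Q$ is the law of a vector equal to $\xi_+$ on $I_+$ and to $\xi_-$ on $I_-$, where $(\xi_+,\xi_-)$ has density

$$F(\xi_+,\xi_-)=\tfrac12(f_0*\mu_j)\Big(\frac{\xi_++\xi_-}2\Big)\,q\Big(\frac{\xi_+-\xi_-}2\Big).$$

Because $f_0\asymp q$, the function $F$ changes by at most a constant factor when either argument moves by at most 1. We replace the factors of $|\gamma_A|$ by $\gamma$, first on $I_+$ and then on $I_-$.

Suppose that $|A\cap I_+|\ge2$. Then $r\ge3$, and (ii) gives $|\gamma'|\le C\gamma$ and $|\gamma''|\le\gamma+|\gamma'|\le C\gamma$. The replacement costs a constant factor.

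Suppose instead that $A\cap I_+=\{k\}$, and fix $\xi_-$. The measure of the coordinates $(u_l)_{l\in I_+}$ has density at most $C\int g(z)\,|\gamma''|(dz)$, where

$$g(z)=F(u_k-z,\xi_-)\prod_{l\in I_+\setminus\{k\}}q_\sigma(u_l-u_k+z).$$

Here we used (ii); the product is empty when $r=2$. The function $g$ changes by at most a constant factor on intervals of length $\sigma$. By (iii), the integral is therefore at most $Cp\int g(z)q_\sigma(z)\,dz$. The last integral is the density obtained when all factors on $I_+$ equal $q_\sigma$, and $q_\sigma\le C\gamma$. So the replacement costs a factor $Cp$. The coordinates in $I_-$ do not involve $\xi_+$, and the inequality is preserved on including them and integrating over $\xi_-$.

The same argument applies to $I_-$, which proves (A.10). Together with (A.7), this gives

$$\chi^2(D*\gamma_A|Q*\gamma^{\otimes r})\le Cp^s\|\gamma_A\|\,\chi^2(D|Q)\le Cp^4\chi^2(D|Q).$$

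Now sum over $A$ using the triangle inequality. ∎

**Lemma A.4.** Assume (B2) and (B3). Let $\kappa\in(0,1)$, $0<\delta\le1/8$, and $a=\max(M,2a_{n,\delta})$. Suppose that each $\gamma_j$ is $(a,\psi_j(a))$-admissible, with a common constant. Then the bound in Theorem 1(c) holds with the supremum over $\mathcal N$ replaced by the supremum over the arrays $\nu_j=\gamma_j*\pi_j$, $\pi_j\in\mathcal P_\kappa$. The constant $c_1$ depends also on $\kappa$ and $C_*$.

*Proof.* Order $\mathcal E$ arbitrarily, and define finite signed measures on $\mathbb R^r$ by

$$\Gamma^{\rm ft}(t)=\prod_{\varepsilon\in\mathcal E\cup\{\mathbf 1\}}\{1-\lambda^{\rm ft}(\varepsilon\cdot t)\},\qquad G_\varepsilon^{\rm ft}(t)=\prod_{\varepsilon'\in\mathcal E,\ \varepsilon'<\varepsilon}\{1-\lambda^{\rm ft}(\varepsilon'\cdot t)\}.$$

The measure $\Gamma$ has mass 0. Because $\lambda^{\rm ft}$ is even, $\Gamma$ is invariant under permutations and sign changes. The factor $1-\lambda^{\rm ft}$ equals 0 on the support of $f_0^{\rm ft}$ and 1 on the support of $\Delta^{\rm ft}$. Telescoping the product over $\mathcal E$, we obtain

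$$f_0^{\mathbf 1}*\Gamma=0,\qquad\Delta^{\mathbf 1}*\Gamma=\Delta^{\mathbf 1}-\sum_{\varepsilon\in\mathcal E}\Delta^{\mathbf 1}*\lambda^\varepsilon*G_\varepsilon.\tag{A.11}$$

Apply Lemma A.2 with $H=|\Gamma|+\sum_{\mathcal E}|G_\varepsilon|*q^\varepsilon$. The resulting $\omega$ depends only on $r$ and $\kappa$.

Let $c>0$ be small, and put $c^{(0)}=(1-\omega)c$ and $c^{(1)}=c$. Under hypothesis $i\in\{0,1\}$, let $(X,Y)\sim\mathbb P_{c^{(i)}}$, and let $\pi_1,\dots,\pi_n$ be independent copies of $\pi^{(i)}$. After averaging over the $\pi_j$, the individuals are still independent. The law of $(W_{j1},\dots,W_{jr},Y_j)$ is

$$P_{j,i}(\cdot,y)=\tfrac12\{(f_0+yc^{(i)}\Delta)*\mu_j\}^{\mathbf 1}*\gamma_j^{\otimes r}*\Phi_i,\qquad y=\pm1 .$$

By (A.11) and the identity in (A.5),

$$(P_{j,1}-P_{j,0})(\cdot,y)=\frac{y\omega c}2\sum_{\varepsilon\in\mathcal E}\Phi_0*G_\varepsilon*D_{j,\varepsilon}*\gamma_j^{\otimes r}.$$

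By the inequality in (A.5) and the bound $c|\Delta|\le f_0/2$,

$$P_{j,0}(\cdot,y)\ge C^{-1}\sum_{\varepsilon\in\mathcal E}\Phi_0*|G_\varepsilon|*Q_{j,\varepsilon}*\gamma_j^{\otimes r}.$$

Combining (A.7), Lemma A.3, and (A.9), we find that

$$\sum_{j=1}^n\chi^2(P_{j,1}-P_{j,0}|P_{j,0})\le Cc^2a^{-2\beta-1}S_n(a)\le Cc^2\log(1/\delta),\tag{A.12}$$

where the last step uses $a>a_{n,\delta}$.

Choose $c$ so that $Cc^2\le1/3$. The Kullback–Leibler divergence $\mathrm{KL}$ between the two product laws is at most the left side of (A.12). By the Bretagnolle–Huber inequality (see Tsybakov 2009, chap. 2), any test between them has an error probability of at least

$$e^{-\mathrm{KL}}/4\ge\delta^{1/3}/4\ge\delta$$

under one of the hypotheses.

The two values of $m(0)$ differ by $\omega cT^{-\beta}/f_0(0)$. Since $T\le8rMa_{n,\delta}$, this is at least $2c_1a_{n,\delta}^{-\beta}$ for some $c_1>0$. Apply the testing bound to the test that selects the value nearer to $\tilde m$. The result follows because a supremum over arrays is at least the average over the $\pi_j$. ∎

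### Proof of Theorem 1

If $a_n(\ell)\ge2M^2$, monotonicity of $S_n$ gives $S_n(a)\ge\ell a^{1+2\beta}$ at $a=a_n(\ell)/2$. Parts (a) and (b) then follow from Lemma A.1. If $a_n(\ell)<2M^2$, they hold because the error is at most $2M$.

For part (c), take $a$ as in Lemma A.4. Put $p=\psi_j(a)$ and

$$\gamma_j=\gamma'+\gamma'',\qquad\gamma'(dz)=(1-p/2)\,2af_0(2az)\,dz,\qquad\gamma''=(p/2)\delta_0 .$$

This law is $(a,p)$-admissible with $\sigma=1/(2a)$ and an absolute constant.

For $|t|\le a$, we have $\gamma_j^{\rm ft}(t)\ge f_0^{\rm ft}(1/2)/2>1/7$. For $|t|>a$, we have $\gamma_j^{\rm ft}(t)\ge p/2\ge\psi_j(|t|)/2$. Every $\pi\in\mathcal P_{1/4}$ satisfies $\pi^{\rm ft}\ge1/2$, so $(\gamma_j*\pi)^{\rm ft}(t)\ge\psi_j(|t|)/14$. The arrays of Lemma A.4 with $\kappa=1/4$ therefore lie in $\mathcal N$, which proves the bound.

If $\psi_j\equiv1$ and $Z_{jk}=0$, compare $\mathbb P_0$ with $\mathbb P_c$ directly. The $\chi^2$ divergence for individual $j$ is $c^2\chi^2(\Delta*\mu_j|f_0*\mu_j)$. So (A.8) gives (A.12), and the same testing argument applies. ∎

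### Proof of Theorem 2

Since $\mathcal N_\kappa\subset\mathcal N$, only the lower bound needs proof. Let $\varpi=(1-\kappa/2)\delta_0+(\kappa/2)q$, and let $\gamma_j$ be $\nu^0*\varpi$ rescaled by $\sigma_j$. A convolution of two members of $\mathcal P_{\kappa/2}$ lies in $\mathcal P_\kappa$. Hence the arrays $\gamma_j*\pi_j$ with $\pi_j\in\mathcal P_{\kappa/2}$ belong to $\mathcal N_\kappa$. By Lemma A.4, it suffices to show that $\gamma_j$ is $(a,\psi_j(a))$-admissible with $\sigma=\sigma_j$.

Define $\zeta_0^{\rm ft}=(\nu^0)^{\rm ft}\lambda^{\rm ft}$ and, for $i\ge1$,

$$\zeta_i^{\rm ft}(t)=(\nu^0)^{\rm ft}(t)\{\lambda^{\rm ft}(2^{-i}t)-\lambda^{\rm ft}(2^{1-i}t)\}.$$

These transforms vanish for $|t|>2^{i+1}$ and, when $i\ge1$, for $|t|<2^{i-1}$. By (7),

$$\int|\zeta_i^{\rm ft}|\le C2^{i(1-\alpha)},\qquad\int|(\zeta_i^{\rm ft})''|\le C2^{-i(1+\alpha)}.$$

Thus $|\zeta_i|\le C2^{-i\alpha}q_{2^{-i}}$, and $\nu^0=\sum_i\zeta_i$ in total variation.

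For $0<s\le1$, the Cauchy densities satisfy

$$q_s*q=q_{1+s}\le2q,\qquad q_s\le q/s,\qquad\int_z^{z+1}q_s\le Cq(z).$$

It follows that

$$|\zeta_i*\varpi|\le C2^{i(1-\alpha)}q,\qquad|\zeta_i*\varpi|([z,z+1])\le C2^{-i\alpha}q(z).\tag{A.13}$$

Let $\gamma'$ be the sum of the $\zeta_i*\varpi$ with $2^i\le\sigma_ja$, which may be empty, and let $\gamma''$ be the sum of the others. Rescale both by $\sigma_j$. Property (i) holds by construction. The first part of (ii) follows from $\nu^0*\varpi\ge(\kappa/2)\nu^0*q\ge q/C$. The second part is needed only for $r\ge3$, and then follows from (A.13) because $\alpha>1$. Property (iii) follows from (A.13) and

$$\sum_{i\ge0:\ 2^i>\sigma_ja}2^{-i\alpha}\le C(1+\sigma_ja)^{-\alpha}=C\psi_j(a).\qquad∎$$

### Proof of Theorem 3

Write $\tilde a=\tilde a_n(\beta)$. For part (a), every step of the procedure stays in $[-M,M]$, so we may assume that $\tilde a\ge34(d+1)M^2$.

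We have $L(a)\le17(d+1)\log a$ and $S_n(\tilde a/2)\ge(\tilde a/2)^{1+2\beta}\log(\tilde a/2)$. Hence every $a$ between $M^2$ and $\tilde a/\{34(d+1)\}$ satisfies

$$S_n(a)\ge L(a)a^{1+2\beta},\tag{A.14}$$

and in particular $a\le n$. The largest $a_*\in\mathcal A$ satisfying (A.14) is therefore at least $\tilde a/\{68(d+1)\}$.

By (A.2), outside an event of probability at most

$$\sum_{a\in\mathcal A,\ a\ge a_*}a^{-2(d+1)}\le2a_*^{-2\beta},$$

the error of $\widehat m_{a,L(a)}$ is at most $C_0[a^{-\beta}+\{aL(a)/S_n(a)\}^{1/2}]$ for all grid points $a\ge a_*$. Every point of $I_{a_*}$ is then within $4C_0a_*^{-\beta}$ of $m(x)$. For $a>a_*$, (A.14) fails, so $m(x)\in I_a$. Moving to the nearest point of such an interval cannot increase the distance to $m(x)$. This proves (a).

For part (b), put $\vartheta=(1+2\beta)/(1+2\beta')$. For large $n$, monotonicity of $S_n$ gives $\tilde a_n(\beta')\ge(\tilde a/2)^\vartheta$. Also, $\beta'\vartheta=\beta+\iota$, where $\iota=(\beta'-\beta)/(1+2\beta')>0$.

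Take $a=2\tilde a$ and compare $\mathbb P_0\in\mathcal F_{\beta'}$ with $\mathbb P_c\in\mathcal F_\beta$. By assumption, the estimators satisfy $E_0\tilde m^2=O(a^{-2\beta-2\iota})$. By (A.8), the likelihood ratio of the data has second moment at most

$$\exp\{Cc^2a^{-2\beta-1}S_n(a)\}\le a^{Cc^2}$$

under $\mathbb P_0$. For small enough $c$, the Cauchy–Schwarz inequality gives $|E_c\tilde m|=o(a^{-\beta})$. Under $\mathbb P_c$, however, $m(0)$ is a fixed positive multiple of $a^{-\beta}$. The squared bias is therefore at least a constant multiple of $\tilde a^{-2\beta}$ for large $n$. ∎
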